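\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\tu}{\tilde u}
\newcommand{\hu}{\hat u}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

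\title{An instance-wise classification of degenerate HPE splitting methods and applications to Chambolle--Pock, Davis--Yin and graph-based methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which splitting methods of degenerate hybrid proximal extragradient (HPE) type are equally fast on every solvable problem. Speed is the number of iterations needed to halve the distance to the solution set, in the worst case over a ball of starting points. It is compared up to constant factors in time, accuracy and radius that do not depend on the monotone operators. For steplengths bounded above and away from zero, we show that relative errors do not change the speed, and neither do the off-diagonal blocks by which a preconditioner splits the problem. In particular, for arbitrary maximal monotone operators, the Douglas--Rachford and Chambolle--Pock methods, in either order, are as fast as the unsplit proximal point method on the Kuhn--Tucker operator, up to an absolute constant. For sums of operators and matrix preconditioners with positive definite primal and dual blocks, we obtain a complete classification. Two methods are equally fast on all monotone problems if and only if these blocks agree up to a common factor, and on all convex problems if and only if their dual blocks are proportional. Otherwise one iteration count can be of the order of the square of the other, and it is never worse. For example, two graph-based Douglas--Rachford methods are equally fast on all convex problems exactly when they have the same base graph.
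\end{abstract}

\section{Introduction}

Let $\cA$ be a maximal monotone operator on a real Hilbert space $\HH$. We compare algorithms for the inclusion $0\in\cA u$, which is assumed to be solvable throughout. The structured problems behind it are
\begin{equation}\label{eq:comp}
0\in A_0x+K^*A_1Kx,\qquad \cA(x,y)=(A_0x+K^*y,\ A_1^{-1}y-Kx),
\end{equation}
with a bounded linear map $K$, and
\begin{equation}\label{eq:sum}
0\in A_0x+\dots+A_mx,\qquad
\cA(x,y)=\Big(A_0x+\sum_{j=1}^m y_j,\ (A_j^{-1}y_j-x)_{j=1}^m\Big),
\end{equation}
with $m\ge1$. All $A_i$ are maximal monotone, and $\cA$ is the Kuhn--Tucker operator.

To solve such a problem one must choose a splitting, an order for the resolvents, forward or backward steps, and an accuracy for the subproblems. These choices are made to reduce the cost of an iteration. We ask which of them can change the number of iterations by more than a constant factor.

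\paragraph{The degenerate HPE method.}
Many splitting methods have the form $u^{k+1}=(\cM+\cA)^{-1}\cM u^k$ with a positive semidefinite preconditioner $\cM$ \cite{BCLN}. Alves, Lorenz and Naldi \cite{ALN} combined this description with the relative-error criterion of Solodov and Svaiter \cite{SS}. They proved weak convergence and left convergence rates aside. In their experiments the inexact methods needed about as many outer iterations as the exact ones, even with a relative tolerance of $0.99$. This suggests a statement about each individual problem, which a worst-case bound over a problem class cannot provide.

\paragraph{Comparing two methods on one problem.}
The usual way to transfer a rate between methods is through an error bound. If the best error-bound constant is $\kappa$, the time needed to halve the distance to the solution set lies between the orders $\kappa$ and $\kappa^2$. Both extremes occur, for a multiple of the identity and for a rotation \cite{TPVZ}. So if one method needs $N$ iterations, this route gives only $O(N^2)$ for another. We determine when $O(N)$ holds and show that the square is attained in the remaining cases of our classification.

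\paragraph{Off-diagonal blocks are delays.}
In \eqref{eq:comp} and \eqref{eq:sum}, $\cA$ is a product of monotone operators plus a skew-adjoint map $\cS$. Consider formally a slow solution of $0\in\cM\dot u+\cA u$, and read its $i$th component at time $t+\delta_i$. Each component stays in the graph of its own operator. To first order, the shifted curve solves the same inclusion with $\cM$ replaced by
\[
\cM+[\Delta,\cS],\qquad [\Delta,\cS]=\Delta\cS-\cS\Delta,\qquad \Delta=\diag(\delta_iI).
\]
The off-diagonal blocks that make the standard splittings computable are commutators of this kind. Our main estimate makes this observation rigorous for the discrete iterations, with set-valued operators and degenerate preconditioners.

\subsection{Related work}

Relative-error splitting methods are developed in \cite{EY,ALN}. Marcavillaca and Rold\'an \cite{MR} extend them to warped resolvents and prove linear convergence under metric subregularity. The interpretation of forward steps as relative errors comes from \cite{SS,Sv}.

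Known equivalences between splitting methods are algebraic: they identify iterates after a change of variables or a reformulation of the problem \cite{OV,LU}. The two orders of the Douglas--Rachford method are related in this way when one operator is affine \cite{BM}, and their worst-case rates are compared in \cite{NSJM}. The methods compared here generally have different iterates. Graph-based methods were introduced in \cite{BCN}, and averaged frugal methods with minimal lifting are characterized in \cite{ACGN}. The effect of the graphs on speed is studied numerically in \cite{BCN,ACLL}. We know of no earlier instance-wise classification.

Several of our tools are classical. Energy estimates for interpolated proximal iterations appear in \cite{NS}, and the transfer of asymptotic behavior between evolution systems is surveyed in \cite{PS}. We use the enlargement of \cite{BIS} and the transportation formula of \cite{BSS}. The principle that a trajectory either dissipates energy or follows a comparison trajectory is familiar from enhanced dissipation \cite{CKRZ}. Time shifts likewise relate the symplectic Euler and leapfrog schemes \cite{HLW}.

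\subsection{Contribution}

We call two methods \emph{equivalent} on a problem if their halving times agree up to constant factors in time, accuracy and starting radius (Definition~\ref{def:equiv}). Equivalence preserves the order of a linear rate, the exponent of a sublinear rate, and strong convergence from all starting points. All methods below have a fixed preconditioner and steplengths bounded above and away from zero.
\begin{itemize}
\item Every HPE method is equivalent to the exact method with the same preconditioner. For unit steps and tolerance $\sigma$ the factor is $7/(1-\sigma^2)$, which has the optimal order (Theorem~\ref{thm:errors}).
\item For preconditioners that are positive definite modulo a commutator $[\Delta,\cS]$, adding such a commutator does not change the equivalence class (Theorem~\ref{thm:delay}). Hence the Douglas--Rachford and Chambolle--Pock methods are equivalent to the unsplit proximal point method, with an absolute constant (Corollary~\ref{cor:CP}).
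\item For \eqref{eq:sum} and matrix preconditioners with positive definite primal and dual blocks, we find all equivalence classes, both for monotone and for convex problems. The largest gap between different classes is quadratic (Theorem~\ref{thm:class}).
\item We apply these results to the Condat--V\~u, Davis--Yin, projective and graph-based methods. For warm-started, linearly convergent inner solvers we also bound the total work of the inexact Chambolle--Pock method in terms of the halving time of the exact one.
\end{itemize}
The constants may depend on the parameters of the methods, on the number of operators and on $\norm K$, but not on the $A_i$. Our statements concern the worst starting point in a ball. They do not cover anchored, inertial or restarted accelerations.

\subsection{Notation}

We refer to \cite{BC} for monotone operator theory, and fix $\bar u\in\zer\cA$. A \emph{preconditioner} is a bounded, self-adjoint, positive semidefinite linear map $\cM$. We write
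\[
\inner uv_\cM=\inner{\cM u}v,\qquad \norm u_\cM^2=\inner uu_\cM,\qquad
d_\cM(u)=\inf_{u^*\in\zer\cA}\norm{u-u^*}_\cM .
\]
It is \emph{admissible} if $\cJ_\cM=(\cM+\cA)^{-1}\cM$ is single-valued and everywhere defined. By monotonicity, $\cJ_\cM$ is then nonexpansive in $\norm\cdot_\cM$.

We write $z\in\cA^\varepsilon u$ if $\inner{z-z'}{u-u'}\ge-\varepsilon$ whenever $z'\in\cA u'$. This enlargement commutes with inversion, and the parameters $\varepsilon$ add under sums and products. For proper, convex, lower semicontinuous $f$, the inequality $f(x)+f^*(a)-\inner ax\le\varepsilon$ implies $a\in(\partial f)^\varepsilon x$. If $B$ is $1/\beta$-cocoercive, Young's inequality gives
\begin{equation}\label{eq:coco}
Bx\in B^\varepsilon x'\quad\text{for}\quad\varepsilon=\tfrac\beta4\norm{x-x'}^2 .
\end{equation}

\section{HPE methods with a common preconditioner}

Let $\cM$ be admissible, $\sigma\in[0,1)$ and $\Lambda\ge1$. A \emph{run} is a sequence $\{u^k\}_{k\ge0}$ for which there are $\tu^k,v^k\in\HH$, $\varepsilon_k\ge0$ and $\lambda_k\in[1/\Lambda,\Lambda]$ with
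\begin{equation}\label{eq:hpe}
\begin{gathered}
\cM v^k\in\cA^{\varepsilon_k}\tu^k,\qquad u^{k+1}=u^k-\lambda_kv^k,\\
\norm{\lambda_kv^k+\tu^k-u^k}_\cM^2+2\lambda_k\varepsilon_k\le\sigma^2\norm{\tu^k-u^k}_\cM^2 .
\end{gathered}
\end{equation}
For $\varepsilon_k=0$ this is the iteration of \cite{ALN}. We abbreviate $g^k=u^k-\tu^k$. The \emph{exact} runs $u^{k+1}=\cJ_\cM u^k$ have $\lambda_k=1$, $\varepsilon_k=0$ and $v^k=g^k$.

\begin{definition}\label{def:equiv}
An \emph{HPE method} $\sP$ is a set of runs with common $\cM,\sigma,\Lambda$ that contains a run from every starting point and all tails of its runs. The set of exact runs is denoted by $\sE_\cM$.

For $r\ge0$ and $R\in(0,\infty]$, the \emph{halving time} $T_\sP(r,R)$ is the least integer $N\ge1$ such that
\[
d_\cM(u^N)\le\max\{r,\tfrac12d_\cM(u^0)\}
\]
for all runs of $\sP$ with $\norm{u^0-\bar u}_\cM\le R$. It is $\infty$ if there is no such $N$. We say that $\sP$ \emph{converges strongly} if $d_\cM(u^k)\to0$ for all its runs.

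Two HPE methods $\sP,\sP'$ for $\cA$, possibly with different preconditioners, are \emph{equivalent with constant $C$} if, for all $r$ and $R$,
\[
T_\sP(r,R)\le C\,T_{\sP'}(r/C,CR),\qquad T_{\sP'}(r,R)\le C\,T_{\sP}(r/C,CR),
\]
and if one converges strongly exactly when the other does.
\end{definition}

\begin{remark}
An algorithm defines an HPE method through the sequences it can produce and their tails. Equivalence is transitive, and the constants multiply. By part i) of the next proposition, a run never leaves the ball in which it starts. Hence $T=T_\sP(0,R)<\infty$ gives $d_\cM(u^k)\le2^{-\lfloor k/T\rfloor}d_\cM(u^0)$. Summing over dyadic distances shows that $d_\cM(u^k)=O(k^{-\alpha})$ uniformly on a ball of finite radius $R$ if and only if $T_\sP(r,R)=O(r^{-1/\alpha})$ as $r\to0$.
\end{remark}

\begin{proposition}[Comparison estimates]\label{prop:fund}
Write $d=d_\cM$.
\begin{enumerate}[label=\roman*)]
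\item Along every run, $\norm{u^k-u^*}_\cM$ is nonincreasing for each $u^*\in\zer\cA$, and
\[
(1-\sigma^2)\sum_{k<n}\norm{g^k}_\cM^2\le d(u^0)^2-d(u^n)^2 .
\]
\item If $\lambda_k\equiv1$ and $\{\hu^k\}$ is the exact run from $u^0$, then
\[
\norm{u^n-\hu^n}_\cM^2\le\frac{\sigma^2}{1-\sigma^2}\Big(d(u^0)^2-\max\{d(u^n),d(\hu^n)\}^2\Big).
\]
\item Let $\{u^k\}$ and $\{\hu^k\}$ be runs from the same point, at least one of them exact, and put $n'=\lceil\Lambda^2\rceil n$. There is $k\le n'$ with
\[
\norm{u^k-\hu^n}_\cM^2\le C(\sigma,\Lambda)\big(d(u^0)^2-d(u^{n'})^2\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
All norms and inner products in this proof are those of $\cM$. Let $t_k=\sum_{i<k}\lambda_i$. On $[t_k,t_{k+1})$ put
\[
U(t)=u^k-(t-t_k)v^k,\quad V(t)=v^k,\quad W(t)=\tu^k-U(t),\quad\varepsilon(t)=\varepsilon_k .
\]
By \eqref{eq:hpe}, $\norm V^2+\norm W^2+\varepsilon\le C\norm{g^k}^2$ on this interval, and
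\begin{equation}\label{eq:diss}
\int_{t_k}^{t_{k+1}}\big(\varepsilon+\inner VW\big)\,dt
=\lambda_k\varepsilon_k-\lambda_k\inner{v^k}{g^k}+\tfrac12\lambda_k^2\norm{v^k}^2
\le-\tfrac{1-\sigma^2}2\norm{g^k}^2 .
\end{equation}
Use hats for a second run. If one of the two runs is exact, the definition of the enlargement gives, almost everywhere,
\begin{equation}\label{eq:diff}
\tfrac12\tfrac{d}{dt}\norm{U-\hat U}^2\le\varepsilon+\hat\varepsilon+\inner{V-\hat V}{W-\hat W}.
\end{equation}

For i), take the constant exact run $\hu^k=u^*$, integrate \eqref{eq:diff}, use \eqref{eq:diss}, and take the infimum over $u^*$.

For ii), integration over $[k,k+1]$ and $\hat v^k=\hat g^k$ give
\begin{align*}
\norm{u^{k+1}-\hu^{k+1}}^2-\norm{u^k-\hu^k}^2
&\le2\varepsilon_k+\norm{v^k-g^k}^2-\norm{g^k-\hat g^k}^2\\
&\le\sigma^2\norm{g^k}^2-\norm{g^k-\hat g^k}^2 .
\end{align*}
The last expression is at most $\sigma^2\norm{g^k}^2$. Maximizing over $g^k$ shows that it is also at most $\frac{\sigma^2}{1-\sigma^2}\norm{\hat g^k}^2$. Sum either bound and apply i), with tolerance $0$ for the exact run.

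For iii), let $E=\sum_{k<n'}\norm{g^k}^2$ and $\hat E=\sum_{k<n}\norm{\hat g^k}^2$. Integrate \eqref{eq:diff} over $[0,\hat t_n]\subset[0,t_{n'}]$. Apply \eqref{eq:diss} to the second run and the Cauchy--Schwarz inequality to the remaining products. This gives
\[
\norm{U(\hat t_n)-\hu^n}^2\le CE+C(E\hat E)^{1/2}-(1-\sigma^2)\hat E\le C'E .
\]
The point $U(\hat t_n)$ is within $2\sqrt E$ of some $u^k$ with $k\le n'$, and i) bounds $E$.
\end{proof}

All our comparisons turn a slow run of one method into a slow run of the other. A run is an \emph{$\eta$-stall of length $N\le\infty$} if $d_\cM(u^0)>0$ and $d_\cM(u^k)^2\ge(1-\eta)d_\cM(u^0)^2$ for all integers $0\le k\le N$.

\begin{lemma}[Transfer of stalls]\label{lem:stall}
Let $\sP,\sP'$ be HPE methods with preconditioners $\cM,\cM'$. Let $\eta\in(0,1)$ and $c\ge1$, and let $\phi$ map positive integers to positive integers. Suppose that for every finite $N$ and every $\eta$-stall $\{u^k\}\in\sP$ of length $\phi(N)$, there is an $\eta'$-stall $\{\hu^k\}\in\sP'$ of length $N$ with $\eta'<3/4$ and
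\[
d_{\cM'}(\hu^0)\ge d_\cM(u^0)/c,\qquad\norm{\hu^0-\bar u}_{\cM'}\le c\norm{u^0-\bar u}_\cM .
\]
Then, with $\phi(\infty)=\infty$,
\[
T_\sP(r,R)\le\lceil\eta^{-1}\ln4\rceil\;\phi\big(T_{\sP'}(r/(2c),cR)\big).
\]
If the hypothesis also holds for $N=\infty$, strong convergence of $\sP'$ implies that of $\sP$.
\end{lemma}

\begin{proof}
Assume that $N=T_{\sP'}(r/(2c),cR)$ is finite, and let $J=\lceil\eta^{-1}\ln4\rceil$. Suppose that a run of $\sP$ starts in the ball of radius $R$ and has $d_\cM(u^{J\phi(N)})>\max\{r,d_\cM(u^0)/2\}$. Since $(1-\eta)^J\le1/4$, one of its first $J$ blocks of length $\phi(N)$ is an $\eta$-stall. This block starts in the same ball, at distance greater than $r$. The corresponding run of $\sP'$ starts in the ball of radius $cR$ and satisfies $d_{\cM'}(\hu^N)>d_{\cM'}(\hu^0)/2>r/(2c)$. This contradicts the choice of $N$. Finally, a run with $\lim d_\cM(u^k)>0$ has a tail that is an $\eta$-stall of infinite length.
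\end{proof}

\begin{theorem}[Invariance under relative errors]\label{thm:errors}
Every HPE method $\sP$ with parameters $\cM,\sigma,\Lambda$ is equivalent to $\sE_\cM$, with a constant depending only on $\sigma$ and $\Lambda$. If $\Lambda=1$, then
\[
T_\sP(r,R)\le\frac7{1-\sigma^2}\,T_{\sE_\cM}(r/2,R),\qquad
T_{\sE_\cM}(r,R)\le\frac7{1-\sigma^2}\,T_\sP(r/2,R).
\]
\end{theorem}

\begin{proof}
Pair a run of either method with a run of the other from the same point, and put $d=d_\cM(u^0)$. Let $\Lambda=1$ and $\eta=(1-\sigma^2)/4$. If one run is an $\eta$-stall of length $N$, Proposition~\ref{prop:fund}~ii) shows that for $N$ steps the other has distance at least
\[
\big(\sqrt{1-\eta}-\tfrac\sigma2\big)d=\tfrac12\big(\sqrt{3+\sigma^2}-\sigma\big)d>\tfrac12d .
\]
Apply Lemma~\ref{lem:stall} with $c=1$ and $\phi(N)=N$, noting that $\lceil\eta^{-1}\ln4\rceil\le7/(1-\sigma^2)$.

For general $\Lambda$, take $\phi(N)=\lceil\Lambda^2\rceil N$. Part iii) gives the lower bound $(\sqrt{1-\eta}-\sqrt{C\eta})d$, which exceeds $d/2$ for a sufficiently small $\eta=\eta(\sigma,\Lambda)$.
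\end{proof}

\begin{remark}
The order in $\sigma$ is optimal in both directions. On $\HH=\mathbb C$ take $\cM=I$, $\cA u=ihu$ with $h>0$, and unit steps with $v^k=\kappa g^k$, where $\kappa=1\pm\sigma$. Then
\[
|u^{k+1}|^2=\Big(1-\frac{2-\kappa}{\kappa}\,\frac{h^2}{1+h^2/\kappa^2}\Big)|u^k|^2 .
\]
As $h\to0$, the ratio of the inexact to the exact halving time tends to $\big(\frac{1+\sigma}{1-\sigma}\big)^{\pm1}$.
\end{remark}

\section{Changing the preconditioner}

In this section $\HH=\HH_0\times\dots\times\HH_m$ and
\[
\cA=(B_0\times\dots\times B_m)+\cS,
\]
where the $B_i$ are maximal monotone and $\cS=(\cS_{ij})$ is bounded, linear and skew-adjoint. A \emph{delay} is a map $\Delta=\diag(\delta_0I,\dots,\delta_mI)$ with $\delta_i\in\R$. The commutator $[\Delta,\cS]$ is self-adjoint and has the blocks $(\delta_i-\delta_j)\cS_{ij}$.

\begin{definition}
A preconditioner $\cM$ is \emph{regular} if $\cM+[\Delta_0,\cS]\succeq c_0I$ for some delay $\Delta_0$ and some $c_0>0$.
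\end{definition}

We consider a regular preconditioner $\cM$ and a preconditioner $\cM'$ with
\begin{equation}\label{eq:gauge}
\lambda\cM'=\cM+[\Delta,\cS]
\end{equation}
for some $\lambda>0$ and some delay $\Delta$. Then $\cM'$ is regular too, and the relation is symmetric. Both preconditioners may be degenerate. Through Theorem~\ref{thm:delay}, $C$ denotes constants that depend only on upper bounds for
\begin{equation}\label{eq:data}
m,\quad\norm\cS,\quad\norm\cM,\quad\norm{\Delta_0},\quad1/c_0,\quad\norm\Delta,\quad\lambda,\quad1/\lambda .
\end{equation}

\begin{lemma}[Estimates on the graph]\label{lem:graph}
Let $z\in\cA u$ and $z'\in\cA u'$, and put $h=u-u'$, $\zeta=z-z'$. Then
\begin{enumerate}[label=\roman*)]
\item $\norm h\le C(\norm h_\cM+\norm\zeta)$;
\item $\norm h\le C\norm{\cM h+\zeta}$;
\item $\big|\sqrt\lambda\norm h_{\cM'}-\norm h_\cM\big|\le C\norm\zeta$.
\end{enumerate}
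Moreover, $\cM+\cA$ is onto. In particular, regular preconditioners are admissible.
\end{lemma}

\begin{proof}
The numbers $\mu_i=\inner{(\zeta-\cS h)_i}{h_i}$ are nonnegative and have sum $\inner\zeta h$. Hence, for any delay $\Delta$,
\begin{equation}\label{eq:comm}
|\inner{[\Delta,\cS]h}h|=2|\inner{\cS h}{\Delta h}|
=2\Big|\inner\zeta{\Delta h}-\sum_i\delta_i\mu_i\Big|\le4\norm\Delta\norm\zeta\norm h .
\end{equation}
Thus $c_0\norm h^2\le\norm h_\cM^2+4\norm{\Delta_0}\norm\zeta\norm h$, which proves i).

For $w=\cM h+\zeta$ we have $\norm h_\cM^2\le\norm w\norm h$ and $\norm\zeta\le\norm w+C\norm h_\cM$. So i) gives $\norm h\le C(\norm w+\sqrt{\norm w\norm h})$, and ii) follows.

Let $\alpha\le\beta$ be the two numbers compared in iii). By \eqref{eq:comm} and i), applied to $\cM$ or to $\cM'$, we have $\beta^2\le\alpha^2+C\norm\zeta(\alpha+\norm\zeta)$. This proves iii).

Finally, $\cM+\cA$ is maximal monotone. Given $w\in\HH$ and $\gamma>0$, Minty's theorem provides $u_\gamma$ with $w-\gamma u_\gamma\in(\cM+\cA)u_\gamma$. By ii), $\norm{u_\gamma-\bar u}\le C\norm{w-\gamma u_\gamma-\cM\bar u}$, so $u_\gamma$ stays bounded as $\gamma\to0$. Every weak sequential cluster point $u$ satisfies $w\in(\cM+\cA)u$.
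\end{proof}

The next proposition is the main estimate. The distance between runs of the two methods is controlled by the sum of the squared steps of one of them, with no factor that grows in time.

\begin{proposition}[Shadowing across preconditioners]\label{prop:shadow}
Put $\ell=\lceil\lambda+\norm\Delta\rceil+1$, $t_n=\ell+2+\lambda n$ and $k_n=\lceil t_n\rceil$. Let $\{u^k\}\in\sE_\cM$, and write $z^k=\cM(u^{k-1}-u^k)\in\cA u^k$. The run $\{\hu^n\}\in\sE_{\cM'}$ with $\hu^0=u^{k_0}$ satisfies, for every $n\ge0$,
\[
\norm{\hu^n-u^{k_n}}^2+\norm{z^{k_n}}^2\le C\sum_{k=1}^{k_n+\ell}\norm{u^k-u^{k-1}}_\cM^2 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: local oscillation.} For $t>0$ set $u(t)=u^{\lceil t\rceil}$, $z(t)=z^{\lceil t\rceil}$ and $a(t)=z(t)-\cS u(t)$. Then $a_i(t)\in B_iu_i(t)$. Define
\[
\omega_k^2=\sum_{j\in\mathbb Z,\ |j-t_k|\le\ell}\norm{u^j-u^{j-1}}^2,\qquad\Omega^2=\sum_{k=0}^n\omega_k^2 .
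\]
Only indices $j\ge2$ occur, and each occurs for at most $2\ell/\lambda+1$ values of $k$. Lemma~\ref{lem:graph}~ii) gives $\norm{u^j-u^{j-1}}\le C\norm{u^{j-1}-u^{j-2}}_\cM$. So $\Omega^2$ is bounded by the right-hand side of the claim. Moreover,
\begin{equation}\label{eq:osc}
\norm{z(t)}+\norm{u(t)-u(t_k)}+\norm{a(t)-a(t_k)}\le C\omega_k
\quad\text{if }-\lambda-\norm\Delta\le t-t_k\le\norm\Delta .
\end{equation}
It remains to prove $\norm{\hu^n-u(t_n)}\le C\Omega$ for $n\ge1$.

\emph{Step 2: delayed averages.} For $k\ge0$ let
\[
p_i^k=\frac1\lambda\int_{t_k-\lambda}^{t_k}u_i(t+\delta_i)\,dt,\qquad
b_i^k=\frac1\lambda\int_{t_k-\lambda}^{t_k}a_i(t+\delta_i)\,dt,\qquad q^k=b^k+\cS p^k .
\]
By \eqref{eq:osc}, $\norm{p^k-u(t_k)}\le C\omega_k$, and $\norm{p^k-p^{k-1}}\le C(\omega_k+\omega_{k-1})$ for $k\ge1$. For $\alpha\in B_i\xi$, averaging the monotonicity inequality gives
\[
\inner{b_i^k-\alpha}{p_i^k-\xi}\ge-\frac1\lambda\int_{t_k-\lambda}^{t_k}
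\inner{a_i(t+\delta_i)-b_i^k}{u_i(t+\delta_i)-p_i^k}\,dt\ge-C\omega_k^2 .
\]
Hence $q^k\in\cA^{\varepsilon_k}p^k$ with $\varepsilon_k=C\omega_k^2$.

\emph{Step 3: the defect is a difference.} For $t\ge t_0$ define
\[
F_i(t)=-(\cM u^0)_i+\int_0^{t+\delta_i}z_i(s)\,ds+\sum_j\cS_{ij}\int_{t+\delta_i}^{t+\delta_j}u_j(s)\,ds .
\]
Almost everywhere, $F_i'(t)=a_i(t+\delta_i)+\sum_j\cS_{ij}u_j(t+\delta_j)$. Thus $\lambda q^k=F(t_k)-F(t_{k-1})$ for $k\ge1$. On the other hand,
\[
\int_0^tz(s)\,ds=\cM(u^0-u(t))-(\lceil t\rceil-t)z(t).
\]
By \eqref{eq:osc} and \eqref{eq:gauge}, $F_i(t_k)$ is therefore within $C\omega_k$ of
\[
-(\cM u(t_k))_i+\sum_j(\delta_j-\delta_i)\cS_{ij}u_j(t_k)=-\lambda(\cM'u(t_k))_i .
\]
With $\rho^k=F(t_k)/\lambda+\cM'p^k$ we obtain $\norm{\rho^k}\le C\omega_k$ for $k\ge0$, and
\begin{equation}\label{eq:defect}
\cM'(p^k-p^{k-1})+q^k=\rho^k-\rho^{k-1}\qquad(k\ge1).
\end{equation}

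\emph{Step 4: summation by parts.} Let $\hat z^k=\cM'(\hu^{k-1}-\hu^k)\in\cA\hu^k$, and put
\[
e^k=p^k-\hu^k,\qquad\Gamma^2=\sum_{k=1}^n\norm{e^k-e^{k-1}}_{\cM'}^2 .
\]
By \eqref{eq:defect}, $\cM'(e^k-e^{k-1})+q^k-\hat z^k=\rho^k-\rho^{k-1}$. Take the inner product with $e^k$, use $\inner{q^k-\hat z^k}{e^k}\ge-\varepsilon_k$, and sum. Since $\norm{e^0}\le C\omega_0$, this gives
\begin{equation}\label{eq:energy}
\tfrac12\norm{e^n}_{\cM'}^2+\tfrac12\Gamma^2\le C\Omega^2+\inner{\rho^n}{e^n}-\sum_{k=1}^n\inner{\rho^{k-1}}{e^k-e^{k-1}} .
\end{equation}

\emph{Step 5: the kernel of $\cM'$.} The $\rho^k$ need not lie in the range of $\cM'$, so we need bounds in the full norm. First,
\[
\Big(\sum_{k=1}^n\norm{\hu^k-\hu^{k-1}}_{\cM'}^2\Big)^{1/2}\le\Gamma+C\Omega,
\]
and in particular $\norm{\hat z^n}\le C(\Gamma+\Omega)$. Since $z(t_0)\in\cA\hu^0$, Lemma~\ref{lem:graph}~ii) for $\cM'$ gives $\norm{\hu^1-\hu^0}\le C\norm{z(t_0)}$. It also gives $\norm{\hu^k-\hu^{k-1}}\le C\norm{\hu^{k-1}-\hu^{k-2}}_{\cM'}$ for $k\ge2$. Consequently,
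\[
\Big(\sum_{k=1}^n\norm{e^k-e^{k-1}}^2\Big)^{1/2}\le C(\Gamma+\Omega).
\]
Lemma~\ref{lem:graph}~i) for $\cM'$, applied to $u(t_n)$ and $\hu^n$, gives $\norm{e^n}\le C(\norm{e^n}_{\cM'}+\Gamma+\Omega)$. Inserting these bounds in \eqref{eq:energy} yields
\[
\norm{e^n}_{\cM'}^2+\Gamma^2\le C\Omega\big(\Omega+\Gamma+\norm{e^n}_{\cM'}\big).
\]
Thus $\norm{e^n}_{\cM'}+\Gamma\le C\Omega$, and then $\norm{e^n}\le C\Omega$. Together with $\norm{p^n-u(t_n)}\le C\omega_n$, this proves the claim.
\end{proof}

\begin{theorem}[Invariance under delays]\label{thm:delay}
Let $\cM$ be a regular preconditioner, and let the preconditioner $\cM'$ satisfy \eqref{eq:gauge}. Then every HPE method for $\cM$ is equivalent to every HPE method for $\cM'$. The constant depends only on \eqref{eq:data} and on the parameters $\sigma,\Lambda$ of the two methods.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:errors} and symmetry, it suffices to transfer stalls from $\sE_\cM$ to $\sE_{\cM'}$. Take an $\eta$-stall of length $\phi(N)=(3\ell+3)N$, and put $d=d_\cM(u^0)$. For finite $n\le N$ we have $k_n+\ell\le\phi(N)$. Propositions~\ref{prop:fund}~i) and~\ref{prop:shadow} therefore give
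\[
\norm{\hu^n-u^{k_n}}+\norm{z^{k_n}}\le C\sqrt\eta\,d .
\]
By Lemma~\ref{lem:graph}~iii), for every $u^*\in\zer\cA$,
\[
\big|\sqrt\lambda\norm{\hu^n-u^*}_{\cM'}-\norm{u^{k_n}-u^*}_\cM\big|\le C\sqrt\eta\,d .
\]
For sufficiently small $\eta$, depending only on \eqref{eq:data}, it follows that
\[
\tfrac34d\le\sqrt\lambda\,d_{\cM'}(\hu^n)\le\tfrac54d\quad(n\le N),\qquad
\sqrt\lambda\norm{\hu^0-\bar u}_{\cM'}\le2\norm{u^0-\bar u}_\cM .
\]
So $\{\hu^n\}$ is a $16/25$-stall of length $N$, also for $N=\infty$, and Lemma~\ref{lem:stall} applies.
\end{proof}

The classification needs two further lemmas. The first is the error-bound argument mentioned in the introduction.

\begin{lemma}[Quadratic bound]\label{lem:square}
Any two HPE methods with regular preconditioners $\cM,\cM'$, not necessarily related by \eqref{eq:gauge}, satisfy $T_\sP(r,R)\le C\,T_{\sP'}(r/C,CR)^2$ with $C$ independent of the $B_i$.
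\end{lemma}

\begin{proof}
We may take both methods exact. An $\eta$-stall of length $N^2$ with $d=d_\cM(u^0)$ has an index $1\le k\le N^2$ with $\norm{z^k}\le C\sqrt\eta\,d/N$. Start $\sE_{\cM'}$ at $\hu^0=u^k$. Lemma~\ref{lem:graph}~ii) gives $\norm{\hu^1-\hu^0}\le C\norm{z^k}$. By nonexpansiveness, $\norm{\hu^n-\hu^0}_{\cM'}\le C\sqrt\eta\,d$ for $n\le N$. Lemma~\ref{lem:graph}~i) for the two preconditioners gives
\[
d_{\cM'}(\hu^0)\ge\big(C^{-1}\sqrt{1-\eta}-C\sqrt\eta\big)d,\qquad
\norm{\hu^0-\bar u}_{\cM'}\le C\norm{u^0-\bar u}_\cM .
\]
For small $\eta$, Lemma~\ref{lem:stall} applies with $\phi(N)=N^2$.
\end{proof}

\begin{lemma}[Rescaling convex problems]\label{lem:scale}
Let $\cA(x,y)=(\partial f(x)+K^*y,\ \partial g(y)-Kx)$ with $f,g$ proper, convex and lower semicontinuous. Let $P,Q$ be bounded, self-adjoint and uniformly positive definite, and let $\cD=\diag(P,Q)$ and $\cD_s=\diag(P/s,sQ)$ with $s>0$. Then $\sE_\cD$ and $\sE_{\cD_s}$ are equivalent, with a constant depending only on $s$.
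\end{lemma}

\begin{proof}
It suffices to transfer stalls from $\cD$ to $\cD_s$ for $s\ge1$. Exchanging the primal and dual variables then covers $s\le1$, and hence also the reverse direction. Put $\beta=1/s$ and $\eta=1/(6s)$. Let $u^k=(x^k,y^k)$ be an $\eta$-stall of length $N\le\infty$ with $d=d_\cD(u^0)$.

The zeros of $\cA$ are the saddle points of the Lagrangian, so they form a product $X^*\times Y^*$ of closed convex sets. Translate the $\cD$-projection of $u^0$ onto this set to the origin, absorbing affine terms into $f$ and $g$. We may then assume that $f,f^*,g,g^*$ are nonnegative and vanish at $0$. The run satisfies
\[
P(x^{k-1}-x^k)=a^k+K^*y^k,\qquad Q(y^{k-1}-y^k)=b^k-Kx^k,
\]
with $a^k\in\partial f(x^k)$ and $b^k\in\partial g(y^k)$. The numbers $\mu_k=\inner{a^k}{x^k}+\inner{b^k}{y^k}$ equal $\inner{u^{k-1}-u^k}{u^k}_\cD$. Hence, for $n\le N$,
\[
2\sum_{k=1}^n\mu_k\le\norm{u^0}_\cD^2-\norm{u^n}_\cD^2\le\eta d^2 .
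\]
Convexity and the Fenchel--Young equality give
\begin{align*}
f(x^k)+f^*(\beta a^k)-\beta\inner{a^k}{x^k}&\le(1-\beta)f(x^k)\le\inner{a^k}{x^k},\\
g(\beta y^k)+g^*(b^k)-\beta\inner{b^k}{y^k}&\le(1-\beta)g^*(b^k)\le\inner{b^k}{y^k}.
\end{align*}
Thus $p^k=(x^k,\beta y^k)$ satisfies $\cD_s(p^{k-1}-p^k)\in\cA^{\mu_k}p^k$. For the run $\{\hu^k\}\in\sE_{\cD_s}$ from $p^0$, the quantity $\norm{p^k-\hu^k}_{\cD_s}^2$ therefore grows by at most $2\mu_k$ in step $k$. So
\begin{equation}\label{eq:scaled}
\norm{p^n-\hu^n}_{\cD_s}^2\le\eta d^2=\tfrac16\beta d^2\qquad(n\le N).
\end{equation}

Let $\pi=(\pi_x,\pi_y)$ be the $\cD$-projection of $u^n$ onto $X^*\times Y^*$, and let $\nu=u^n-\pi$. Since $\inner{\nu_x}{\pi_x}_P\ge0$, we have $2\inner{\nu_y}{\pi_y}_Q\le\norm{u^n}_\cD^2-\norm\nu_\cD^2\le\eta d^2$. For $y^*\in Y^*$, the projection inequality now gives
\[
\norm{\beta y^n-y^*}_Q^2\ge2\beta\inner{\nu_y}{\beta y^n-\pi_y}_Q-\beta^2\norm{\nu_y}_Q^2
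\ge\beta^2\norm{\nu_y}_Q^2-\beta(1-\beta)\eta d^2 .
\]
Consequently, $d_{\cD_s}(p^n)^2\ge\beta\norm\nu_\cD^2-(1-\beta)\eta d^2\ge\frac56\beta d^2$. The projection of $p^0$ is still $0$, so $d_{\cD_s}(p^0)^2=\beta d^2$. With \eqref{eq:scaled} we obtain
\[
d_{\cD_s}(\hu^n)\ge\big(\sqrt{5/6}-\sqrt{1/6}\big)\,d_{\cD_s}(\hu^0),
\]
and this factor exceeds $1/2$. Finally, write $\bar u=(\bar x,\bar y)$. From $\inner{y^0}{\bar y}_Q\le0$ we get $\norm{\beta y^0-\bar y}_Q\le\norm{y^0-\bar y}_Q$, and hence $\norm{p^0-\bar u}_{\cD_s}\le\sqrt s\norm{u^0-\bar u}_\cD$. Lemma~\ref{lem:stall} applies with $c=\sqrt s$ and $\phi(N)=N$.
\end{proof}

\section{Classification for sums of operators}

Consider \eqref{eq:sum} on a real Hilbert space $H$, and a symmetric matrix
\begin{equation}\label{eq:type}
M=\begin{bmatrix}p&b^T\\ b&Q\end{bmatrix}\succeq0,\qquad p>0,\quad b\in\R^m,\quad Q\succ0 .
\end{equation}
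A \emph{scheme of type $M$} assigns to every solvable problem \eqref{eq:sum} an HPE method with preconditioner $M\otimes I$, where $\sigma$ and $\Lambda$ do not depend on the problem. Two schemes are \emph{equivalent on a class} if their methods are equivalent with a single constant for all problems in the class and all choices of $\bar u$. A problem is \emph{convex} if each $A_i$ is the subdifferential of a proper, convex, lower semicontinuous function.

\begin{theorem}[Classification]\label{thm:class}
Let $\sP,\sP'$ be schemes of types $M,M'$ as in \eqref{eq:type}.
\begin{enumerate}[label=\roman*)]
\item They are equivalent on all maximal monotone problems if and only if $Q/p=Q'/p'$.
\item They are equivalent on all convex problems if and only if $Q'$ is a multiple of $Q$.
\item There is $C$ such that $T_\sP(r,R)\le C\,T_{\sP'}(r/C,CR)^2$ on every problem. If the condition in i) or ii) fails, then for every sufficiently small $h>0$ the respective class contains a problem on $H=\R^4$, with linear relations $A_i$, such that
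\[
T_{\sP'}(0,\infty)\le Ch^{-1},\qquad T_\sP(0,\infty)\ge C^{-1}h^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} The nonzero blocks of $\cS$ are $\cS_{0j}=I$ and $\cS_{j0}=-I$ for $j\ge1$. For the delay with entries $(0,b_1,\dots,b_m)$ we have
\[
M\otimes I+[\Delta,\cS]=\diag(p,Q)\otimes I .
\]
Thus $M\otimes I$ is regular. By Theorem~\ref{thm:delay}, $\sP$ is equivalent to the exact scheme of type $\diag(1,Q/p)$. This proves sufficiency in i). If $Q'=qQ$ and $s=(pq/p')^{1/2}$, then $\diag(p/s,sQ)$ is a multiple of $\diag(p',Q')$. Lemma~\ref{lem:scale} and Theorem~\ref{thm:delay} then give sufficiency in ii). The upper bound in iii) is Lemma~\ref{lem:square}.

It remains to construct the examples in iii), which also prove necessity. By the preceding paragraph, we may assume that the schemes are exact, with types $\diag(1,Q)$ and $\diag(1,Q')$ and $Q\ne Q'$. We build two oscillators and damp only their difference. Their frequencies will agree for $Q$ and differ for $Q'$.

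\emph{Case 1: $Q'$ is not a multiple of $Q$.} Choose $c^1,c^2\in\R^m$ with $\inner{c^l}{Q^{-1}c^l}=1$ such that the two numbers $\gamma_l=\inner{c^l}{Q'^{-1}c^l}$ are different. Write $x=(\xi_1,\xi_2,\zeta_1,\zeta_2)$. Let $A_i=\partial f_i$, where
\[
f_0(x)=\begin{cases}\frac h2(\xi_1-\xi_2)^2&\text{if }\zeta_1=\zeta_2=0,\\ +\infty&\text{otherwise,}\end{cases}
\]
and $f_j$, for $j\ge1$, is the indicator of the subspace $\{\zeta_l+t_lc_j^l\xi_l=0,\ l=1,2\}$. The numbers $t_l>0$ are chosen below.

The domain $W$ of $\cA$ is the subspace of points
\[
x=(\xi_1,\xi_2,0,0),\qquad y_j=(t_1c_j^1\chi_j^1,\ t_2c_j^2\chi_j^2,\ \chi_j^1,\ \chi_j^2),\qquad\chi^1,\chi^2\in\R^m .
\]
The operator $\cA$ is a linear map plus the normal cone of $W$. An exact step thus depends only on the projection of its argument onto $W$ in the preconditioned norm. This projection does not increase the distance to the solutions, so it suffices to consider starting points in $W$. For the first scheme, the squared norm on $W$ is
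\[
\xi_1^2+\xi_2^2+\sum_l\inner{\chi^l}{Q_l\chi^l},\qquad Q_l=Q+t_l^2\diag(c^l)\,Q\diag(c^l).
\]
The bilinear form of $\cA$ on $W$ is
\[
h(\xi_1-\xi_2)(\xi_1'-\xi_2')+\sum_lt_l\big(\inner{c^l}{\chi^l}\xi_l'-\xi_l\inner{c^l}{\chi'^{\,l}}\big).
\]
Put $\psi_l=\inner{c^l}{\chi^l}/\inner{c^l}{Q_l^{-1}c^l}^{1/2}$. The solution set is $\{\xi=\psi=0\}$, and $(\xi,\psi)$ are orthonormal coordinates on its orthogonal complement in $W$. In these coordinates a step is multiplication by $(I+B)^{-1}$, where
\begin{equation}\label{eq:oscillators}
B=\begin{bmatrix}hE&\diag(\omega_l)\\-\diag(\omega_l)&0\end{bmatrix},\qquad
E=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad\omega_l=t_l\inner{c^l}{Q_l^{-1}c^l}^{1/2}.
\end{equation}
Since $\omega_l=t_l+O(t_l^3)$, we can choose $t_l=h+O(h^3)$ with $\omega_1=\omega_2=h$. The plane $\{\xi_1=\xi_2,\ \psi_1=\psi_2\}$ is then invariant, and on it each step multiplies the norm by $(1+h^2)^{-1/2}$. Hence $T_\sP(0,\infty)\ge h^{-2}$.

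For the same problem and the second scheme, this computation gives the matrix $h(B_*+o(1))$ as $h\to0$, where
\[
B_*=\begin{bmatrix}E&\Gamma\\-\Gamma&0\end{bmatrix},\qquad\Gamma=\diag(\sqrt{\gamma_1},\sqrt{\gamma_2}).
\]
The symmetric part of $B_*$ is positive semidefinite. An eigenvector $(\xi,\psi)$ with eigenvalue $i\omega$, $\omega\in\R$, would satisfy $E\xi=0$, $\Gamma\psi=i\omega\xi$ and $\Gamma^2\xi=\omega^2\xi$. Since $\gamma_1\ne\gamma_2$, this forces $\xi=\psi=0$. So all eigenvalues have positive real part, and $\norm{e^{-tB_*}}<1/4$ for some $t>0$. The product of $\lceil t/h\rceil$ steps converges to $e^{-tB_*}$. Thus $T_{\sP'}(0,\infty)\le\lceil t/h\rceil$ for small $h$.

\emph{Case 2: $Q'=qQ$ with $q\ne1$.} Only a monotone example is needed. Take any $c^1$ with $\inner{c^1}{Q^{-1}c^1}=1$. Write $x=(\xi_1,\xi_2,\zeta_1,\psi_2)$ and use the functions above without the constraints for $l=2$. Add the skew map $x\mapsto h(0,\psi_2,0,-\xi_2)$ to $\partial f_0$. The matrix again has the form \eqref{eq:oscillators}, now with $\omega_2=h$ for both schemes. The argument of Case 1 applies with $\gamma_1=1/q$ and $\gamma_2=1$.
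\end{proof}

\section{Applications to splitting methods}

To apply the results to an algorithm, it suffices to verify \eqref{eq:hpe} and read off the diagonal blocks of its preconditioner. We do this for several standard methods.

\subsection{Chambolle--Pock and Douglas--Rachford}

For \eqref{eq:comp} and stepsizes $\tau,\theta>0$ with $\tau\theta\norm K^2\le1$, let
\[
\cM_\pm=\begin{bmatrix}\tau^{-1}I&\mp K^*\\ \mp K&\theta^{-1}I\end{bmatrix},\qquad\cD=\diag(\tau^{-1}I,\theta^{-1}I).
\]
The methods $\sE_{\cM_\pm}$ are the two orders of the Chambolle--Pock method \cite{CP}. For $K=I$ and $\theta=1/\tau$ they are the two orders of the Douglas--Rachford method in the variable $w=x\mp\tau y$, and $\sqrt\tau\,d_{\cM_\pm}$ is the distance from $w$ to the fixed points. The method $\sE_\cD$ solves the whole regularized Kuhn--Tucker system in each step. For convex programs it is Rockafellar's proximal method of multipliers \cite{Ro}.

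The inexact method \cite[Algorithm~3]{ALN} finds a pair $a\in A_0\tilde x$ with error $e=\tilde x+\tau a-(x-\tau K^*y)$. Its step and acceptance test can be written as
\begin{equation}\label{eq:iCP}
\tu=\cJ_{\cM_+}(u+(e,0)),\qquad\norm e/\sqrt\tau\le\sigma\norm{\tu-u}_{\cM_+},\qquad u^+=\tu-(e,0).
\end{equation}
This is \eqref{eq:hpe} with unit steps and $v=u-u^+$. It includes the method of Eckstein and Yao \cite{EY}.

\begin{corollary}\label{cor:CP}
There is an absolute constant $C$ such that, for every solvable problem \eqref{eq:comp} and all $\tau\theta\norm K^2\le1$, the methods $\sE_{\cM_+}$, $\sE_{\cM_-}$ and $\sE_\cD$ are pairwise equivalent with constant $C$. Any implementation of \eqref{eq:iCP} with terminating inner loops is equivalent to them with constant $C/(1-\sigma^2)$.
\end{corollary}

\begin{proof}
The change of variables $u\mapsto\cD^{1/2}u$ preserves runs and preconditioned distances. It reduces the claim to $\cD=I$ and $\norm\cS\le1$. Then $\cM_\pm=I+[\Delta,\cS]$ with $\Delta=\diag(0,\pm I)$, so all quantities in \eqref{eq:data} have absolute bounds. Apply Theorems~\ref{thm:delay} and~\ref{thm:errors}.
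\end{proof}

The closing remark of \cite[Section~2]{ALN} raises the problem of rates that also count inner iterations. Theorem~\ref{thm:errors} gives such a bound for each instance.

\begin{corollary}[Total inner work]
Consider \eqref{eq:iCP} with $0<\sigma<1$, and write $\cM=\cM_+$. Suppose that each inner iteration multiplies $\norm e$ by at most $\rho\in(0,1)$, and that each inner loop starts from the previously accepted pair. Let $E_0$ be the initial value of $\norm e/\sqrt\tau$. Let $0<r<d_0=d_\cM(u^0)$, and assume that $T=T_{\sE_\cM}(r/2,\norm{u^0-\bar u}_\cM)$ is finite. Then $d_\cM(u^k)\le r$ is reached after at most
\[
\frac{C(\sigma)}{1-\rho}\Big(T\,\big\lceil\log_2(d_0/r)\big\rceil+\ln(1+E_0/d_0)\Big)
\]
inner and outer iterations in total.
\end{corollary}

\begin{proof}
Let $s_k=\norm{u^k-\cJ_\cM u^k}_\cM$. While $d_\cM(u^k)>r$, the exact method halves this distance in $T$ steps of length at most $s_k$, so $s_k\ge r/(2T)$. Nonexpansiveness gives $|\norm{\tu-u^k}_\cM-s_k|\le\norm e/\sqrt\tau$. The test is therefore passed once $\norm e/\sqrt\tau\le\sigma s_k/2$, and these inner loops terminate. Any finite part of the iteration extends to a run by exact steps. So by Theorem~\ref{thm:errors}, the number $N$ of outer steps is at most $7(1-\sigma^2)^{-1}T\lceil\log_2(d_0/r)\rceil$.

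An accepted step has $\norm{g^k}_\cM\le s_k/(1-\sigma)$ and $\norm{v^k}_\cM\le2\norm{g^k}_\cM$. Since $\norm{x-\tau K^*y}^2\le\tau\norm{(x,y)}_\cM^2$, the next loop starts with $\norm e/\sqrt\tau\le3s_k/(1-\sigma)$. Put $\kappa=6/(\sigma(1-\sigma))$ and $s_{-1}=\max\{E_0,d_0\}$. We have $s_0\le d_0$ and $s_{k+1}\le s_k+2\norm{v^k}_\cM\le\kappa s_k$. Hence loop $k$ has at most
\[
1+\frac{\ln(\kappa s_{k-1}/s_k)}{\ln(1/\rho)}
\]
iterations. Sum over $k<N$. The logarithms telescope, and $s_{N-1}\ge r/(2T)$ gives the claim.
\end{proof}

\subsection{Condat--V\~u, Davis--Yin and projective splitting}

Let $A$ be maximal monotone and let $B$ be everywhere defined and $1/\beta$-cocoercive.

\paragraph{Condat--V\~u.}
Let $A_0=A+B$. The method of \cite{Co,Vu} is the step for $\cM_+$ with $B$ evaluated at the old point. Use \eqref{eq:coco} and $\norm{(x,y)}_{\cM_+}^2\ge(\tau^{-1}-\theta\norm K^2)\norm x^2$. They give \eqref{eq:hpe} with unit steps and
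\[
\sigma^2=\frac{\beta}{2(\tau^{-1}-\theta\norm K^2)},
\]
which is less than $1$ under the usual condition $\tau^{-1}-\theta\norm K^2>\beta/2$.

\paragraph{Davis--Yin.}
Let $K=I$, $\theta=1/\tau$, $A_1=A+B$ and $\tau\beta<2$. In the variable $w=x-\tau y$, consider
\[
a\in A_0x_1,\quad e=x_1+\tau a-w,\quad x_2=(I+\tau A)^{-1}(x_1-\tau a-\tau Bx_1),\quad w^+=w-\lambda s,
\]
where $s=x_1-x_2$. Take $\tu=(x_1,s/\tau-a)$, $v=(s,0)$ and $\varepsilon=\beta\norm s^2/4$. By \eqref{eq:coco}, $\cM_+v\in\cA^\varepsilon\tu$. The inequality in \eqref{eq:hpe} becomes
\begin{equation}\label{eq:DY}
\norm{(1-\lambda)s-e}^2+\tfrac12\lambda\tau\beta\norm s^2\le\sigma^2\norm{s-e}^2 .
\end{equation}
The method of \cite{DY} with $e=0$ and $\lambda=1$ satisfies it with $\sigma^2=\tau\beta/2$. The inexact method \cite[Algorithm~4]{ALN} has $\lambda=1-\tau\beta/4$ and $\norm e\le\sigma_0\norm{\lambda s-e}$ with $\sigma_0<1$. The left-hand side of \eqref{eq:DY} then equals $\norm{s-e}^2-\norm{\lambda s-e}^2+\norm e^2$. Since $\norm{s-e}\le3\norm{\lambda s-e}$, inequality \eqref{eq:DY} holds with $1-\sigma^2=(1-\sigma_0^2)/9$.

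\paragraph{Projective splitting.}
The method of \cite{ACS}, which builds on \cite{ES}, computes $z\in\cA\tu$ with $z=(\Gamma_k-\cS)g$ and $g=u-\tu$. Here $\Gamma_k$ is block diagonal, with scalar blocks that may vary freely in an interval $[c,1/c]$. The unrelaxed update is $u^+=u-\lambda z$ with $\lambda=\inner zg/\norm z^2$, and $u^+=u$ if $z=0$. With $L=1/c+\norm K$ we have $\inner zg\ge c\norm g^2$ and $\norm z\le L\norm g$. So \eqref{eq:hpe} holds with $\cM=I$, $\sigma^2=1-c^2/L^2$ and $\lambda\in[c/L^2,1/c]$.

\medskip
Theorem~\ref{thm:errors} and Corollary~\ref{cor:CP} now give the following.

\begin{corollary}
On every solvable problem and under the parameter conditions above:
\begin{enumerate}[label=\roman*)]
\item the Condat--V\~u method is equivalent to the Chambolle--Pock method with the same stepsizes and the exact resolvent of $A+B$;
\item the exact and inexact Davis--Yin methods are equivalent to the Douglas--Rachford method for $A_0$ and $A+B$, with the same stepsize and in either order;
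\item projective splitting is equivalent to $\sE_I$ and hence, for $K=I$, to the Douglas--Rachford method with unit stepsize.
\end{enumerate}
The constants depend only on the values of $\sigma$ and the steplength bounds found above.
\end{corollary}

\subsection{Graph-based Douglas--Rachford methods}

Index vectors in $\R^{m+1}$ by $0,\dots,m$, and let matrices act componentwise on powers of $H$. Let $Z\in\R^{(m+1)\times m}$ have $\ker Z^T=\R\one$, and put $L=ZZ^T$. Let $G$ be lower triangular with positive diagonal after some reordering of the indices, and assume
\[
\one^TG\one=0,\qquad G+G^T\succeq2L .
\]
For $\tau>0$ and $\vartheta\in(0,2)$, consider the frugal resolvent splitting
\begin{equation}\label{eq:graph}
G\mathbf x+\tau\mathbf a=Zw,\qquad a_i\in A_ix_i,\qquad w^+=w-\vartheta Z^T\mathbf x .
\end{equation}
In the graph-based methods of \cite{BCN}, $L$ is the Laplacian of the base graph and $(G+G^T)/2$ is the Laplacian of the state graph. We regard the base graph as an undirected graph on the labeled operators.

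\begin{theorem}\label{thm:graph}
Two methods of the form \eqref{eq:graph} are equivalent on all convex problems \eqref{eq:sum} if and only if their matrices $L$ are proportional. In particular, two graph-based Douglas--Rachford methods are equivalent on all convex problems if and only if they have the same base graph. Otherwise there are convex problems on $\R^4$ with the quadratic gap of Theorem~\ref{thm:class}~iii).
\end{theorem}

\begin{proof}
Let $Yy=(-\sum_jy_j,y_1,\dots,y_m)$, and define
\[
\cC^*(x,y)=Z^\dagger(G\one x+\tau Yy),\qquad\cM=\tau^{-1}\cC\cC^* .
\]
The map $\cC^*$ is onto. We show that \eqref{eq:graph} is \eqref{eq:hpe} in the variable $w=\cC^*u$. Put
\[
s=Z^T\mathbf x,\qquad\tu=(x_0,a_1,\dots,a_m),\qquad z=\Big(\sum_{i=0}^ma_i,\ (x_j-x_0)_{j=1}^m\Big)\in\cA\tu .
\]
The assumptions imply $(G+G^T)\one=0$, so $\tau\sum_ia_i=-\one^TG\mathbf x=(G\one)^T\mathbf x$. Hence
\[
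\inner s{\cC^*(x,y)}=\inner{\mathbf x}{G\one x+\tau Yy}=\tau\inner z{(x,y)}\quad\text{for all }(x,y).
\]
Thus $\cM v=z$ for any $v$ with $\cC^*v=s$.

Let $g=w-\cC^*\tu$ and $\mathbf x'=\mathbf x-\one x_0$, and let $e_0$ be the unit vector with index $0$. Then $Zg=G\mathbf x'-e_0\one^TG\mathbf x'$. Since $\mathbf x'$ is a linear function of $s$, we have $\norm g\le\kappa\norm s$ for some $\kappa\ge1$ depending only on $G$ and $Z$. Since $x_0'=0$, we also have $\inner sg=\inner{\mathbf x'}{G\mathbf x'}\ge\norm s^2$. Therefore
\[
\norm{\vartheta s-g}^2\le\big(1-\vartheta(2-\vartheta)/\kappa^2\big)\norm g^2 .
\]
This is \eqref{eq:hpe} with $\lambda_k=\vartheta$ and $\varepsilon_k=0$. The diagonal blocks of the preconditioner are
\[
p=\tau^{-1}\inner{G\one}{L^\dagger G\one},\qquad Q=\tau Y^TL^\dagger Y .
\]
The vector $G\one$ is orthogonal to $\one$, and it is nonzero because $G$ is invertible. So $p>0$. Since $Y$ maps $\R^m$ bijectively onto $\one^\perp$, we have $Q\succ0$, and two such blocks are proportional exactly when the matrices $L$ are. Apply Theorem~\ref{thm:class}. Laplacians of unweighted connected graphs are proportional only when they are equal.
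\end{proof}

\begin{remark}
For a fixed number of operators, changing the state graph or the order of the resolvents while keeping the base graph affects the halving time on convex problems by at most a constant. For example, the Malitsky--Tam method \cite{MT} and the sequential Douglas--Rachford method \cite{BCLN} share a path as their base graph, so they are equivalent on all convex problems. Theorem~\ref{thm:graph} can be applied with its two methods in either order. Hence no base graph is within a constant factor of being as good as a different one on all convex problems.
\end{remark}

\end{document}
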